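# The Critical Order of Generalized Mutual Information in Latent Class Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two random elements that are independent given a latent variable with $r$ values share at most $\ln r$ of Shannon's mutual information. This article asks whether the same ceiling holds for generalized mutual information, the mutual information of the power escort distribution of order $\lambda$. For $\lambda\le 2$ it does, as a consequence of known results. Two results are established for larger orders, with no restriction on the size of the contingency table. First, for fixed $\lambda>2$, the supremum of generalized mutual information is $(\lambda/2)\ln r-\ln\ln r+O(1)$. Second, the ceiling $\ln r$ holds exactly up to the critical order $2+(2\ln\ln r+1+o(1))/\ln r$, and fails beyond it. The threshold is attained within the family of sparse tables that Zhang and Zhang (2022) used as alternatives for their test of independence.

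## 1 Introduction and Summary

Let $X$ and $Y$ be random elements on finite alphabets of sizes $I$ and $J$. Let their joint distribution be the table $\mathbf p=\{p_{i,j}\}$, with no zero row or column. For an order $\lambda>0$, let $(X^*,Y^*)$ follow the power escort distribution $p^*_{i,j}=p_{i,j}^\lambda/\sum_{s,t}p_{s,t}^\lambda$, with marginals $p^*_{i,\cdot}$ and $p^*_{\cdot,j}$. The generalized mutual information of Zhang (2020) is

$$
MI_\lambda=MI(X^*,Y^*)=\sum_{i,j}p^*_{i,j}\ln\frac{p^*_{i,j}}{p^*_{i,\cdot}\,p^*_{\cdot,j}}.
$$

The normal test of Zhang and Zhang (2022) rests on the fact that, at every order, $MI_\lambda=0$ exactly when $X\perp Y$.

Independence is the first of a sequence of models. A table is said to have *$r$ latent classes* if it is a mixture of at most $r$ product distributions. Equivalently, $X\perp Y$ given a variable with $r$ values, or the nonnegative rank of $\mathbf p$ is at most $r$. For such a table, data processing gives $MI(X,Y)\le\ln r$, whatever $I$ and $J$ may be. It is natural to ask whether

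$$
MI_\lambda\le\ln r \tag{1}
$$

holds as well. For $r=1$, this is the statement that escorts preserve independence. For $r\ge2$, the escort table need not have $r$ latent classes, and data processing does not apply.

The alternatives in Section 3 of Zhang and Zhang (2022) show what can go wrong. With $I=J=r+1$ and $p\in(0,1)$, they are

$$
\mathbf p_a=\begin{pmatrix}
(1-p)^2&p(1-p)/r&\cdots&p(1-p)/r\\
p(1-p)/r&p^2/r&&0\\
\vdots&&\ddots&\\
p(1-p)/r&0&&p^2/r
\end{pmatrix}
=\frac1r\sum_{k=1}^r\mathbf w_k\mathbf w_k^{\top}, \tag{2}
$$

where $\mathbf w_k=(1-p)\mathbf e_0+p\,\mathbf e_k$ and $\mathbf e_0,\dots,\mathbf e_r$ are the coordinate vectors. Thus $\mathbf p_a$ has $r$ latent classes. For $r=10$ and $p=0.8$, the corner entry is $0.04$, the border entries are $0.016$, and the other diagonal entries are $0.064$. A high power suppresses the border, and the corner then acts as an eleventh class. Indeed $MI_4\approx\ln 10.07$, so (1) fails. Two questions follow.

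1. How much generalized mutual information can $r$ latent classes carry?
2. At what order does (1) cease to hold?

The closest earlier results concern ordinary rank, which is at most the number of latent classes. For tables of rank $r$, Riazanov and Vyalyi (2017) prove (1) at $\lambda=1$, and Lavi (2026) refines it for prescribed marginals. At $\lambda=2$, (1) follows from Holevo's bound through the positive semidefinite rank; see Lemma 2 and Fact 6 of Lee, Wei and de Wolf (2014).

For general $\lambda\ge1$, the change of density of Lewis (1978) shows that every $r$-dimensional subspace $F\subset\mathbb R^J$ satisfies

$$
\sum_j\ \sup_{0\ne x\in F}\frac{|x_j|^\lambda}{\|x\|_\lambda^\lambda}\le r^{\max(1,\lambda/2)};
$$

see also Woodruff and Yasuda (2023). Since $MI_\lambda\le\ln\sum_j\max_i(p^*_{i,j}/p^*_{i,\cdot})$, taking $F$ to be the row space of $\mathbf p$ gives

$$
MI_\lambda\le\max(1,\lambda/2)\ln r. \tag{3}
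$$

This appears to be the best bound previously available for $\lambda>2$. It does not give (1) at any such order.

Both questions are answered in this article for large $r$. For every fixed $\lambda>2$, the bound (3) is shown to be too large by $\ln\ln r+O(1)$. The main result is that (1), with no error term, survives until

$$
\lambda=2+\frac{2\ln\ln r+1+o(1)}{\ln r}.
$$

To this precision, no table of any size violates (1) earlier than the family (2) does.

The results are stated in Section 2 and illustrated numerically in Section 3. Section 4 contains some remarks, and the proofs of the propositions are collected in the Appendix.

## 2 Toward the Critical Order

For $r\ge2$, let $M_r(\lambda)$ be the supremum of $MI_\lambda$ over all finite tables with $r$ latent classes. The uniform distribution on the diagonal of an $r\times r$ table shows that $M_r(\lambda)\ge\ln r$.

The first step is to rescale the table. Given a number $N>0$, let

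$$
\mu_i=Np^*_{i,\cdot},\qquad \nu_j=Np^*_{\cdot,j},\qquad
V_{i,j}=\left(\frac{p^*_{i,j}}{Np^*_{i,\cdot}\,p^*_{\cdot,j}}\right)^{1/\lambda}. \tag{4}
$$

The matrix $V$ arises from $\mathbf p$ by multiplying rows and columns by positive numbers. It therefore has the same rank and the same nonnegative rank as $\mathbf p$.

For a matrix $A$, write $\langle A\rangle=\sum_{i,j}A_{i,j}\mu_i\nu_j$. For vectors indexed by rows and by columns, write $\|f\|^2=\sum_if(i)^2\mu_i$ and $\|g\|^2=\sum_jg(j)^2\nu_j$, and let $f\otimes g$ be the matrix with entries $f(i)g(j)$. Powers and products of matrices are entrywise. By (4),

$$
\sum_i\mu_i=\sum_j\nu_j=N,\qquad \sum_jV_{i,j}^\lambda\nu_j=1,\qquad\sum_iV_{i,j}^\lambda\mu_i=1. \tag{5}
$$

The Cauchy–Schwarz inequality then gives

$$
\langle(f\otimes g)V^\lambda\rangle\le\|f\|\,\|g\|. \tag{6}
$$

Let $\mathrm E$ denote expectation over a cell drawn from the escort distribution. Then $V>0$ almost surely, and

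$$
\langle AV^\lambda\rangle=N\,\mathrm EA,\qquad \mathrm E\ln V^\lambda=MI_\lambda-\ln N,\qquad \mathrm EV^{-\lambda}\le N. \tag{7}
$$

The following lemma is a weighted form of the standard bound on rank by the trace and Frobenius norms.

**Lemma 1.** *If $\mathbf p$ has rank at most $r$, then $N(\mathrm EV)^2\le r\,\mathrm EV^{2-\lambda}$.*

*Proof.* Take a singular value decomposition $V=\sum_k\sigma_kf_k\otimes g_k$ with respect to the weighted norms. It has at most $r$ terms. By (6) and (7),

$$
N\,\mathrm EV=\langle V\,V^\lambda\rangle\le\sum_k\sigma_k\le\big(r\langle V^2\rangle\big)^{1/2}=\big(rN\,\mathrm EV^{2-\lambda}\big)^{1/2}.\qquad\square
$$

The first proposition is essentially known, in view of (3). It is included to cover all orders.

**Proposition 1.** *If $0<\lambda\le2$, then every table of rank at most $r$ satisfies (1). In particular $M_r(\lambda)=\ln r$.*

The next proposition answers the first question.

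**Proposition 2.** *Let $r\ge2$ and $\lambda>2$.*

1. *Every table of rank at most $r$ satisfies*
$$
\exp(MI_\lambda)\le 2r+\frac{(2r)^{\lambda/2}}{\ln(2r)}.
$$
2. *For every $\Lambda>2$ there is $c_\Lambda>0$ such that, whenever $\lambda\le\Lambda$,*
$$
\exp(M_r(\lambda))\ge c_\Lambda\left(r+\frac{r^{\lambda/2}}{\ln r}\right).
$$

*Consequently, for fixed $\lambda>2$, $M_r(\lambda)=(\lambda/2)\ln r-\ln\ln r+O(1)$ as $r\to\infty$.*

The two terms in Proposition 2 are comparable when $r^{\lambda/2-1}$ is of order $\ln r$. This suggests the parametrization

$$
\lambda_r(t)=2+\frac{2\ln\ln r+t}{\ln r},\qquad\text{for which}\qquad r^{1-\lambda_r(t)/2}\ln r=e^{-t/2}. \tag{8}
$$

Proposition 2 cannot locate the failure of (1). Its error in $MI_\lambda$ is of constant order, whereas a table with $r+1$ rows exceeds $\ln r$ by less than $1/r$. The main result settles the matter.

**Proposition 3.** *For every $t\ne1$ there is $r_0(t)$ such that the following hold for all $r\ge r_0(t)$.*

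1. *If $t<1$ and $2<\lambda\le\lambda_r(t)$, then every table with $r$ latent classes satisfies $MI_\lambda\le\ln r$. Equality holds if and only if, after permuting rows and columns, the table is block diagonal with $r$ blocks of rank one, each of escort probability $1/r$.*
2. *If $t>1$ and $\lambda\ge\lambda_r(t)$, then the table (2) satisfies $MI_\lambda>\ln r$ for a suitable $p$.*

## 3 Numerical Illustration

For the family (2), generalized mutual information has a closed form. Let

$$
d=\left(\frac{r(1-p)^2}{p^2}\right)^\lambda,\qquad z=\sqrt d\;r^{1-\lambda/2},\qquad B=r+d+2z.
$$

The escort table, multiplied by $B$, has $d$ in the corner, $z/r$ in each of the $2r$ border cells, and $1$ in each remaining diagonal cell. Hence

$$
\begin{aligned}
B(MI_\lambda-\ln r)={}&B\ln\frac Br+d\ln d+2z\ln\frac zr\\
&-2(d+z)\ln(d+z)-2(r+z)\ln\Big(1+\frac zr\Big).
\end{aligned} \tag{9}
$$

Table 1 evaluates (9) for the example of Section 1, where the ceiling for $\exp(MI_\lambda)$ would be $10$.

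| $\lambda$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\exp(MI_\lambda)$ | 4.37 | 7.48 | 9.40 | 10.07 | 10.21 | 10.20 |

*Table 1: The table (2) with $r=10$ and $p=0.8$.*

For fixed $d$, as $r\to\infty$ and $z\to0$, the right side of (9) is

$$
d-d\ln d-2z\ln r+o(1). \tag{10}
$$

The corner gains $d-d\ln d$, and the border costs $2\sqrt d\;r^{1-\lambda/2}\ln r$. The ratio of gain to cost is largest at $d=1/e$. For this choice, Table 2 compares the order at which (9) becomes positive with the asymptotic critical order. Neither table is used in the proofs.

| $r$ | $10$ | $10^2$ | $10^4$ | $10^6$ |
|---|---|---|---|---|
| Root of (9) | 3.82 | 3.10 | 2.66 | 2.49 |
| $\lambda_r(1)$ | 3.16 | 2.88 | 2.59 | 2.45 |

*Table 2: Failure of (1) in the family (2), with $d=1/e$.*

## 4 Remarks

For $\lambda\le2$, $\exp(MI_\lambda)$ is a lower bound on the number of latent classes. Its plug-in estimator is consistent by continuity and can be computed without knowing $I$ or $J$. By Proposition 2, no larger fixed order gives such a bound for all tables. The order $\lambda=2$ used in the simulations of Zhang and Zhang (2022) is therefore the largest one with this interpretation.

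Proposition 1 and Part 1 of Proposition 2 use only the rank of the table, but Proposition 3 requires latent classes. To see this, consider the $2m\times2m$ table proportional to

$$
\begin{pmatrix}m\,\mathrm{Id}&\mathbf 1\\ \mathbf 1&m\,\mathrm{Id}\end{pmatrix},
$$

where $\mathbf 1$ is the $m\times m$ matrix of ones. It annihilates $(1,\dots,1,-1,\dots,-1)^\top$, so its rank is at most $r=2m-1$. Its escort marginals are uniform, and $H(Y^*\mid X^*)\le m^{1-\lambda}(1+\lambda\ln m)$. Thus

$$
MI_\lambda-\ln r\ge\frac1{2m}-m^{1-\lambda}(1+\lambda\ln m).
$$

At $\lambda=2+(\ln\ln r+2)/\ln r$, the right side is $(1/2-2e^{-2}+o(1))/m>0$. Under a rank constraint alone, (1) therefore already fails at about half the critical distance from $2$.

The exact critical order under a rank constraint is not determined here. Neither is the $O(1)$ term in Proposition 2, nor the critical order for small $r$.

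## 5 Appendix

**Proof of Proposition 1.** Suppose $1\le\lambda\le2$, and take $N=\exp(MI_\lambda)$. Then $\mathrm E\ln V=0$, so $b=\mathrm EV\ge1$. Lemma 1 and Jensen's inequality give $Nb^2\le rb^{2-\lambda}$, and hence $N\le r$.

Suppose $\lambda<1$, and take $N=1$. As in Auerbach's lemma, choose a basis of the row space of $V$, among the rows of $V$, that spans the largest volume. Let its indices be $i_1,\dots,i_\rho$, where $\rho\le r$. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Therefore $V_{i,j}^\lambda\le\sum_kV_{i_k,j}^\lambda$. By Jensen's inequality and (5),

$$
MI_\lambda\le\ln\mathrm EV^\lambda\le\ln\sum_k\sum_jV_{i_k,j}^\lambda\nu_j=\ln\rho.\qquad\square
$$

**Proof of Proposition 2.** For Part 1, let $\varepsilon=\lambda-2$ and $N=\exp(MI_\lambda)$, so that again $\mathrm E\ln V=0$ and $b=\mathrm EV\ge1$. Let $T=\max(-\ln V,0)$. Then

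$$
\mathrm ET=\mathrm E\max(\ln V,0)\le b/e.
$$

With $y=\frac12\ln(2r)$,

$$
V^{-\varepsilon}\le1+\frac{e^{\varepsilon y}}{y}\,T+e^{-2y}V^{-\lambda}.
$$

For $T\le y$ this follows from the convexity of $T\mapsto e^{\varepsilon T}$. For $T>y$ it follows from $V^{-\varepsilon}=V^2V^{-\lambda}$. Taking expectations and using Lemma 1 and (7) gives

$$
Nb^2\le r+\frac{(2r)^{\lambda/2}}{e\ln(2r)}\,b+\frac N2.
$$

Division by $b^2\ge1$ proves Part 1.

For Part 2, since $M_r(\lambda)\ge\ln r$, it suffices to show that $M_r(\lambda)\ge\ln(r^{\lambda/2}/\ln r)-O_\Lambda(1)$. Let $q=\lfloor\sqrt r\rfloor\ge\sqrt r/2$. If $q^\lambda\le\ln r$, there is nothing to prove. Otherwise let

$$
K=\lceil q^\lambda/\ln r\rceil\le 2q^\lambda/\ln r.
$$

The table is built from a standard random code. Draw $K$ independent uniform words $w_1,\dots,w_K$ from $\{1,\dots,q\}^q$, and count their agreements:

$$
A_{i,j}=\sum_{s=1}^q\sum_{a=1}^q1_{[w_i(s)=a]}\,1_{[w_j(s)=a]}.
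$$

The table proportional to $A$ has $q^2\le r$ latent classes, and $A_{i,i}=q$. For $i\ne j$, $A_{i,j}$ is binomial with parameters $q$ and $1/q$. The mean of $\exp(A_{i,j})$ is at most $e^{e-1}$, so the mean of $A_{i,j}^\lambda$ is at most a constant $b_\Lambda$.

Fix words for which $\sum_{i\ne j}A_{i,j}^\lambda\le b_\Lambda K^2$. Then

$$
\tau=\mathrm P(X^*\ne Y^*)\le b_\Lambda K/q^\lambda\le2b_\Lambda/\ln r.
$$

Given $X^*=Y^*$, the element $X^*$ is uniform, so $H(X^*)\ge(1-\tau)\ln K$. Fano's inequality gives $H(X^*\mid Y^*)\le\ln2+\tau\ln K$. Since $K\le3r^{\Lambda/2}$,

$$
MI_\lambda\ge(1-2\tau)\ln K-\ln2\ge\ln K-O_\Lambda(1).
$$

Finally $K\ge2^{-\Lambda}r^{\lambda/2}/\ln r$, which proves Part 2. $\square$

**Proof of Proposition 3, Part 2.** Choose $p$ so that $d=1/e$. By (8), $z\ln r\le e^{-(1+t)/2}$ for every $\lambda\ge\lambda_r(t)$. Thus (10) applies uniformly in these orders, and

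$$
B(MI_\lambda-\ln r)\ge2e^{-1}-2e^{-(1+t)/2}+o(1).
$$

Since $t>1$, this is positive for large $r$. $\square$

Part 1 requires some preparation. It suffices to treat $0<t<1$. Let

$$
L=\ln r,\qquad\varepsilon=\lambda-2,\qquad h=e^{-t/2}\in(e^{-1/2},1).
$$

The assumption $2<\lambda\le\lambda_r(t)$ gives

$$
Lr^{-\varepsilon/2}\ge h,\qquad r^\varepsilon\le eL^2,\qquad\varepsilon\ln L=o(1). \tag{11}
$$

From here on, $r$ is sufficiently large in terms of $t$. Every $o(1)$ is uniform over these orders and over all tables. Let

$$
\gamma=\frac{h+e^{-1/2}}2,\qquad\kappa=\frac{h-e^{-1/2}}2,\qquad\theta=\frac{\sqrt\kappa}8,\qquad v_0=r^{-1/2}L^{-3}.
$$

Let $\psi(v)=v^{\lambda-1}(1+\lambda\ln v)$, with $\psi(0)=0$. For $a,b,v\ge0$ and $x=ab$, let

$$
G(a,b,v)=\gamma\big[(a^2+b^2)v^\lambda-x^2\big]+(1-\gamma)\,1_{[a>\theta,\,b>\theta]}\big[2xv^\lambda-x^2\big].
$$

**Lemma 2.** *There are positive constants $c,\delta,C$, depending only on $t$, such that the following hold whenever $a,b\ge0$, $x=ab$ and $u=v-x\ge0$.*

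1. $x\psi(v)\le G(a,b,v)-cx^21_{[x\le0.9]}+x^21_{[v<v_0]}$.
2. *If $v>1/e$ and $u\le\delta$, then* $v\psi(v)\le G(a,b,v)-cx^21_{[x\le0.9]}+Cu^2$.

*Proof.* Let $c_1=\theta^6/2$ and $c=c_1/800\le\kappa/2$. The constant $\delta$ will be at most $\kappa/12<0.02$.

*Case 1: $\min(a,b)\le\theta$ and $v\le1/e$.* Only Part 1 is at issue. Here $G\ge-\gamma x^2$ and $\psi(v)\le0$. This suffices for $v<v_0$, because $\gamma+c<1$.

For $v_0\le v\le1/e$, put $y=\ln(1/v)$. The function $-\psi(v)/v=e^{-\varepsilon y}(\lambda y-1)$ is log-concave in $y$, so its minimum is at an endpoint. At $v=1/e$ it equals $1-o(1)$. At $v=v_0$ it is at least $r^{-\varepsilon/2}L^{1-3\varepsilon}\ge h-o(1)$, by (11). Since $h=\gamma+\kappa$,

$$
x\psi(v)\le-(\gamma+\kappa/2)xv\le-(\gamma+c)x^2,
$$

as required.

*Case 2: $\min(a,b)\le\theta$ and $v>1/e$.* The maximum of $\psi(v)/v^\lambda$ over $v>0$ is $\lambda e^{1/\lambda-1}=2e^{-1/2}+o(1)$. Hence $\psi(v)\le(2\gamma-\kappa)v^\lambda$.

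Put $w=(a^2+b^2)v^\lambda\ge2xv^\lambda$, so that $x\psi(v)\le(\gamma-\kappa/2)w$. Since $v^\lambda\ge1/8$, also $x^2\le\theta^2(a^2+b^2)\le\kappa w/8$. Therefore

$$
G-x\psi(v)\ge\kappa w/2-\gamma x^2\ge\kappa w/4+x^2,
$$

which gives Part 1. Under the conditions of Part 2, $x\ge1/3$, and so $u\psi(v)\le2\delta v^\lambda\le3\delta w\le\kappa w/4$. This gives Part 2.

*Case 3: $a,b>\theta$.* Here $v\ge x>\theta^2$ and $G\ge2xv^\lambda-x^2$. With $y=\ln v$ and $\phi(y)=e^y-1-y$,

$$
G-x\psi(v)\ge x\big[2v^\lambda-\psi(v)-v\big]+xu=xv^{\lambda-1}\big[2\phi(y)-\phi(-\varepsilon y)\big]+xu.
$$

Since $e^y\ge\theta^2$, Taylor's theorem gives $\phi(y)\ge\theta^2y^2/2$ and $\phi(-\varepsilon y)\le\theta^{-2\varepsilon}\varepsilon^2y^2/2$. Thus $\phi(-\varepsilon y)\le\phi(y)$ for large $r$. Moreover $\phi(y)\ge(v-1)^2/(2\max(1,v))$ and $v^{\lambda-1}/\max(1,v)\ge\theta^4$. It follows that

$$
G-x\psi(v)\ge c_1(v-1)^2+xu. \tag{12}
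$$

If $x\le0.9$, then $v\le0.95$ or $u\ge0.05$. In either case the right side of (12) is at least $c_1/400$. This proves Part 1.

For Part 2, note that $\psi(1)=1$. For $v\ge1/e$ and $\varepsilon\le1/2$, $|\psi'(v)|$ is at most an absolute constant times $1+v$. Hence $\psi(v)-v\le C_1(|v-1|+(v-1)^2)$ with an absolute constant $C_1$. If $\delta\le c_1/(4C_1)$, then

$$
u\psi(v)-xu=u(\psi(v)-v)+u^2\le\frac{c_1}2(v-1)^2+Cu^2,\qquad C=1+\frac{C_1^2}{c_1}.
$$

Together with (12), this gives $G-v\psi(v)\ge c_1(v-1)^2/2-Cu^2$. If $x\le0.9$, then $v\le0.95$ and $c_1(v-1)^2/2\ge c$. Part 2 follows. $\square$

**Proof of Proposition 3, Part 1.** Take $N=r$ in (4). By (7),

$$
\langle V\psi(V)\rangle=r+r(MI_\lambda-\ln r). \tag{13}
$$

The aim is to show that each class contributes at most $1$ to the left side, up to errors that can be absorbed. Estimating nonnegative rank-one terms separately in the Frobenius norm is an idea from Fawzi and Parrilo (2015). The difficulty here is the error term in Lemma 2 for $v<v_0$. It is handled by trimming the classes, after which all errors are small relative to a quantity $D$, while the slack in the estimates is at least a constant multiple of $D$.

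*Step 1: Trimming the classes.* Write $V=\sum_{k=1}^rR_k$, with each $R_k$ nonnegative and of rank one. If there are fewer than $r$ terms, split one of them into equal parts. Let

$$
\alpha_k(i)=\sum_jR_k(i,j)^\lambda\nu_j,\qquad\beta_k(j)=\sum_iR_k(i,j)^\lambda\mu_i,\qquad m_k=\langle R_k^\lambda\rangle.
$$

Since $R_k$ has rank one and $\sum_kR_k^\lambda\le V^\lambda$, (5) gives

$$
R_k(i,j)^\lambda=\frac{\alpha_k(i)\beta_k(j)}{m_k},\qquad\sum_k\alpha_k(i)\le1,\qquad\sum_k\beta_k(j)\le1,\qquad0<m_k\le r. \tag{14}
$$

For any set $\mathcal K$ of classes, Hölder's inequality with exponents $\lambda$, $\lambda$ and $\lambda/\varepsilon$ yields

$$
\Big(\sum_{k\in\mathcal K}R_k(i,j)\Big)^\lambda\le r^\varepsilon\Big(\sum_{k\in\mathcal K}\frac{\alpha_k(i)}{m_k}\Big)\Big(\sum_{k\in\mathcal K}\beta_k(j)\Big). \tag{15}
$$

The same holds with $m_k$ moved to the last factor.

Say that class $k$ *owns* row $i$ if $\alpha_k(i)>1/2$, and owns column $j$ if $\beta_k(j)>1/2$. Each row or column has at most one owner. Let

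$$
\xi_i=\sum_{k\text{ not owning row }i}\frac{\alpha_k(i)}{\min(m_k,1)},\qquad
\zeta_j=\sum_{k\text{ not owning column }j}\frac{\beta_k(j)}{\min(m_k,1)},
$$

and let

$$
D=\sum_i\xi_i\mu_i+\sum_j\zeta_j\nu_j.
$$

With $\eta=L^{-4}$, call row $i$ *pure* if $\xi_i\le\eta$, and column $j$ pure if $\zeta_j\le\eta$.

Obtain $\tilde R_k$ from $R_k$ by setting to zero every pure row and every pure column that $k$ does not own. Then $\tilde R_k$ is nonnegative and has rank at most one. Let

$$
U=V-\sum_k\tilde R_k\ge0.
$$

A cell with $U>0$ lies in a pure row or a pure column, so at most one $\tilde R_k$ is nonzero there. Apply (15) to the classes removed because of the row, and its symmetric form to those removed because of the column. By (11) and (14),

$$
\max_{i,j}U_{i,j}\le2(r^\varepsilon\eta)^{1/\lambda}=o(1). \tag{16}
$$

*Step 2: Two error estimates.* The first estimate is

$$
\sum_k\langle\tilde R_k^2\,1_{[V<v_0]}\rangle\le DL^{-2}. \tag{17}
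$$

If row $i$ and column $j$ are both pure and $\tilde R_k(i,j)>0$, then $k$ owns both. By (14), $V_{i,j}^\lambda\ge1/(4r)>v_0^\lambda$. Hence only cells with an impure row or column contribute to (17). By Markov's inequality and (5), their total $\mu\otimes\nu$ weight is at most $rD/\eta$. In each contributing cell, $\sum_k\tilde R_k^2\le V^2<v_0^2$. Since $rv_0^2/\eta=L^{-2}$, (17) follows.

The second estimate is

$$
\langle U^2\,1_{[V>1/e]}\rangle\le o(1)\,D. \tag{18}
$$

Consider a cell $(i,j)$ with $V>1/e$ and $U>0$. By (16), exactly one class $k$ survives there. It satisfies $\tilde R_k=R_k=V-U\ge1/3$, and $U=\sum_{l\ne k}R_l$.

If $k$ owns both row $i$ and column $j$, then (15) gives $U^\lambda\le r^\varepsilon\xi_i\zeta_j$. Since $\min(\xi_i,\zeta_j)\le\eta$ and $4/\lambda-1\ge3/4$,

$$
U^2\le r^\varepsilon\eta^{4/\lambda-1}\max(\xi_i,\zeta_j)\le eL^{-1}(\xi_i+\zeta_j).
$$

If $k$ does not own column $j$, then $\zeta_j\ge\beta_k(j)/m_k\ge R_k^\lambda\ge1/27$, and (16) gives $U^2\le o(1)\zeta_j$. The case in which $k$ does not own row $i$ is symmetric.

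Since $V^\lambda\ge1/8$ in these cells, in every case $U^2\le o(1)(\xi_i+\zeta_j)V^\lambda$. Summing with (5) proves (18).

*Step 3: Summing over the classes.* Write $\tilde R_k=f_k\otimes g_k$, where $f_k,g_k\ge0$ are scaled so that $\|f_k\|^2=\|g_k\|^2=s_k$. Both vectors are taken to be zero if $\tilde R_k=0$. Then $s_k^2=\langle\tilde R_k^2\rangle$. Let

$$
G_k(i,j)=G(f_k(i),g_k(j),V_{i,j}),\qquad\rho_k=\|f_k1_{[f_k>\theta]}\|\,\|g_k1_{[g_k>\theta]}\|.
$$

By (5) and (6),

$$
\langle G_k\rangle\le\gamma(2s_k-s_k^2)+(1-\gamma)(2\rho_k-\rho_k^2)\le1-\gamma(1-s_k)^2. \tag{19}
$$

In every cell,

$$
\begin{aligned}
V\psi(V)\le{}&\sum_k\Big(G_k-c\tilde R_k^21_{[\tilde R_k\le0.9]}+\tilde R_k^21_{[V<v_0]}\Big)\\
&-U^\lambda+(C+1)U^21_{[V>1/e]}.
\end{aligned} \tag{20}
$$

To verify (20), consider three cases.

- If $U=0$, add Part 1 of Lemma 2 over all classes.
- If $U>0$ and $V\le1/e$, do the same and add $U\psi(V)\le-UV^{\lambda-1}\le-U^\lambda$.
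- If $U>0$ and $V>1/e$, apply Part 2 of Lemma 2 to the surviving class, as (16) permits. The other classes have $\tilde R_k=0$ and $G_k\ge0$, and $U^\lambda\le U^2$.

Let $W_k=\langle\tilde R_k^21_{[\tilde R_k\le0.9]}\rangle$, and define the slack

$$
S=\gamma\sum_k(1-s_k)^2+c\sum_kW_k+\langle U^\lambda\rangle.
$$

Summing (20) over the cells, and using (13) and (17)–(19), gives

$$
r(MI_\lambda-\ln r)\le-S+o(1)\,D. \tag{21}
$$

*Step 4: The slack dominates $D$.* Write $D=\sum_kD_k$, where

$$
D_k=\frac{\big\langle R_k^\lambda\,\big(1_{[k\text{ does not own row }i]}+1_{[k\text{ does not own column }j]}\big)\big\rangle}{\min(m_k,1)}.
$$

Suppose $m_k\ge3/4$. In every cell contributing to $D_k$, (14) gives $R_k^\lambda\le2/3$, and hence $R_k\le(2/3)^{1/3}<0.9$. Each entry of $\tilde R_k$ is either zero or the corresponding entry of $R_k$. Therefore

$$
D_k\le\tfrac83\langle R_k^\lambda1_{[R_k\le0.9]}\rangle\le\tfrac83\big(W_k+\langle(R_k-\tilde R_k)^\lambda\rangle\big).
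$$

Suppose instead $m_k<3/4$. Then $D_k\le2$, and

$$
s_k^2\le W_k+0.9^{-\varepsilon}m_k\le W_k+0.8.
$$

Thus $W_k\ge0.01$ or $s_k\le0.9$. In either case $D_k\le200\big(W_k+(1-s_k)^2\big)$.

Since $\sum_k(R_k-\tilde R_k)^\lambda\le U^\lambda$ and $c\le\gamma$, adding these bounds gives $D\le200S/c$. For large $r$, (21) therefore becomes

$$
r(MI_\lambda-\ln r)\le-S/2\le0,
$$

which is (1).

If equality holds, then $S=0$ and so $D=0$. Each $R_k$ is then supported on the rows and columns that $k$ owns, and the table is block diagonal with $r$ blocks of rank one. For any such table, $MI_\lambda$ is the entropy of the escort probabilities of the blocks. This entropy is $\ln r$ exactly when all of them equal $1/r$. $\square$
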